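\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\optas}{\textnormal{opt}_{\textnormal{as}}}
\newcommand{\optag}{\textnormal{opt}_{\textnormal{ag}}}
\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}

\begin{document}

\title{Sharp bounds on the price of lies for mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a problem from (Geneson and Tang, 2024): how many mistakes can an adversary force on a family with standard mistake bound $M$ if it may lie $\eta$ times? For binary labels, we prove that the answer is $2M+(1+o(1))\sqrt{2M\eta\ln(M/\eta)}$ whenever $\eta/\ln M$ and $M/\eta$ tend to infinity. The main step is a lower bound construction in which the positions of the lies encode the later course of the game. We also show that the constant in the upper bound $4.4035(M+\eta)$ from (Cesa-Bianchi et al., Machine Learning, 1996) and (Geneson and Tang, 2024) can be lowered to $4.174$, but not to $2.88$.
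\end{abstract}

\section{Introduction}

This paper concerns the cost of incorrect feedback in the mistake-bound model of online learning \cite{angluin, littlestone}. A deterministic learner knows a family $F$ of functions from a set $X$ to $\{0,1\}$, and an adversary holds a secret function $f\in F$. In each round the adversary names an input $x$, the learner guesses $f(x)$, and the adversary answers YES or NO. Every NO counts as a mistake. When all answers are truthful, we write $\optstd(F)$ for the best mistake bound that a learner can guarantee. This is the Littlestone dimension of $F$. When up to $\eta$ answers may be lies, we write $\optag(F,\eta)$. Following Geneson and Tang \cite{gt}, let $\optas(2,M,\eta)$ be the maximum of $\optag(F,\eta)$ over all binary families with $\optstd(F)=M$. They asked for the value of this maximum and of its analogue for $k$ labels.

Auer and Long \cite{auer} gave an upper bound linear in $M+\eta$ with coefficient $4.82$, and Cesa-Bianchi, Freund, Helmbold and Warmuth \cite{cesa} obtained
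\[\optas(2,M,\eta)\le 4.4035(M+\eta).\]
Geneson and Tang \cite{gt} gave a short proof of this inequality and extended the method to $k$ labels. The order of growth for $k$ labels was later settled by Geneson, Li and Tang \cite{glt}. When lies are plentiful, much more is known. Every family with $\optstd(F)=M\ge1$ satisfies
\[2\eta+M\le\optag(F,\eta)\le 2\eta+O\bigl(M+\sqrt{M\eta}\bigr),\]
by results of Littlestone and Warmuth \cite{LW} and of Filmus, Hanneke, Mehalel and Moran \cite{filmus}, respectively.

We consider the opposite case, $\eta=o(M)$. Here, tuning the two weights in the argument of \cite{cesa, gt} gives an upper bound of $2M+(2+o(1))\sqrt{M\eta\ln(M/\eta)}$. The published lower bounds that we know of, including those that come from prediction with $2^M$ experts \cite{cesa}, are only $(1+o(1))M$. We determine the first two terms of the answer. If $\eta/\ln M\to\infty$ and $M/\eta\to\infty$, then
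\[\optas(2,M,\eta)=2M+(1+o(1))\sqrt{2M\eta\ln(M/\eta)}.\]
Thus the second term given by the earlier method can be improved by a factor of $\sqrt2$ and no more. In particular, the logarithm is necessary, although there is none in the bound from \cite{filmus}. No bound of the form $2M+2\eta+O(\sqrt{M\eta})$ holds for all families.

We also bound the smallest constant $c$ for which $\optas(2,M,\eta)\le c(M+\eta)$ always holds. A smallest covering code of length $m$ and radius $m/3$, viewed as a family of functions on $m$ inputs, shows that $c\ge1/\log_2(4/3)\approx2.41$. We improve both this bound and the bound $c\le4.4035$ by proving that
\[2.88<c<4.174.\]

Our starting point for the lower bounds is the fact that the words of length $2M+1$ split, according to their majority bit, into two families with mistake bound $M$. See Alon, Beimel, Moran and Stemmer \cite{abms} for the general behavior of the mistake bound under unions. A learner who is told the majority bit errs at most half of the time, and a learner who is told a nearby codeword does better still. We use the lies to deliver this information. The difficulty is that the adversary in the standard model chooses the inputs and can avoid those that carry it. We overcome this with standard tools from coding theory, namely random covering codes \cite{cohen} and random codes for list decoding and list recovery \cite{guruswami}, together with the halving algorithm \cite{littlestone}.

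Section~\ref{s:strategy} sets up the method shared by our two constructions. Section~\ref{s:upper} contains the upper bounds. In Section~\ref{s:few} we prove the matching lower bound for few lies, and in Section~\ref{s:linear} we prove that $c>2.88$. Section~\ref{s:discuss} lists what remains open.

\section{Lower bound strategy}\label{s:strategy}

Both constructions start from a game in which the adversary always says NO, and then build a family that justifies these answers. We write $[m]=\{1,\dots,m\}$.\\

\noindent{\bf The cell game.} Partition $[m]$ into consecutive intervals, called \emph{cells}. We call the elements of $[m]$ \emph{positions} and the elements of $\{0,1\}^m$ \emph{transcripts}. Suppose that each transcript $\sigma$ is assigned a word $y=y(\sigma)\in\{0,1\}^m$. In the \emph{cell game}, the adversary holds a secret transcript $\sigma$ and opens the cells from left to right. Whenever a cell is opened, the learner is told the bits of $\sigma$ in all earlier cells. At any time, the adversary may ask about a position $t$ in an open cell, provided that $t$ has not been asked before. The learner then guesses $y_t$ and is told its value.

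\begin{lemma}\label{lem:cell}
Suppose that $y(\sigma)$ differs from $\sigma$ in at most $\eta$ positions for every $\sigma$, that there are $q$ cells, and that some learner makes at most $d$ mistakes in the cell game. Then there is a binary family $F$ with $\optag(F,\eta)\ge m$ and $\optstd(F)\le d+q$.
\end{lemma}

\begin{proof}
Let $a(t)$ be the total length of the cells before the one that contains $t$. The inputs are the pairs $(t,v)$ with $t\in[m]$ and $v\in\{0,1\}^{a(t)}$. Let $F$ consist of the functions
\[f_\sigma(t,v)=\begin{cases}y_t(\sigma)&\text{if $v$ is a prefix of $\sigma$,}\\0&\text{otherwise,}\end{cases}\qquad\sigma\in\{0,1\}^m.\]
In round $t$ of the game with lies, the adversary gives the input $(t,\sigma_1\cdots\sigma_{a(t)})$, says NO, and defines $\sigma_t$ to be the opposite of the guess. With respect to $f_\sigma$, this answer is a lie exactly when $y_t(\sigma)\ne\sigma_t$. Hence $\optag(F,\eta)\ge m$.

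To learn $f_\sigma$ in the standard model, simulate the cell game, starting with the first cell open. Answer repeated inputs from memory, and consider a new input $(t,v)$. If the cell of $t$ is not open, guess $0$. A mistake shows that $v$ is a prefix of $\sigma$, which is the information needed to open all cells up to that of $t$, and we do so. There are at most $q$ such mistakes. If the cell of $t$ is open, then we know whether $v$ is a prefix of $\sigma$. If it is not, the guess $0$ is correct. If it is, pass the question $t$ to the learner for the cell game.
\end{proof}

\noindent{\bf The halving rule.} Suppose that the entries of an unknown sequence are revealed one at a time, and that the learner has a list of candidate sequences. The \emph{halving rule} guesses the most common value of the requested entry among the candidates that agree with all entries revealed so far. It guesses arbitrarily if there are none. Each wrong guess discards at least half of these candidates. So if the list contains the true sequence and has size at most $2^\lambda$, then at most $\lambda$ guesses are wrong.\\

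Our lists come from the following form of the usual random coding argument.

\begin{lemma}\label{lem:list}
Let $W$ and $\Omega$ be nonempty finite sets, and let $\mathcal S$ be a collection of at most $2^N$ subsets of $\Omega$. There is a map $\varphi:W\to\Omega$ such that
\[|\varphi^{-1}(S)|\le6|W|\frac{|S|}{|\Omega|}+N\qquad\text{for all }S\in\mathcal S.\]
\end{lemma}

\begin{proof}
Choose the values of $\varphi$ independently and uniformly. Fix $S$, put $\mu=|W||S|/|\Omega|$, and let $j$ be the least integer greater than $6\mu+N$. The probability that $|\varphi^{-1}(S)|\ge j$ is at most $\mu^j/j!\le(e\mu/j)^j\le2^{-j}<2^{-N}$. Now take a union bound.
\end{proof}

A \emph{partial assignment} on $[N]$ is a function from a subset of $[N]$ to $\{0,1\}$. Two partial assignments are \emph{compatible} if they agree wherever both are defined. The next lemma stores a short word in a few positions of a long one, in such a way that any $1/g$ fraction of the long word leaves few candidates.

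\begin{lemma}\label{lem:sign}
Let $g,B,N$ be positive integers such that $2gB$ divides $N$. We can give each $w\in\{0,1\}^B$ a partial assignment defined on $2gB$ elements of $[N]$, called its \emph{signature}, so that every partial assignment defined on at least $N/g$ elements is compatible with the signatures of at most $8N$ words.
\end{lemma}

\begin{proof}
Split $[N]$ into $2gB$ equal intervals, and let $\Omega$ be the set of partial assignments defined on exactly one element of each interval. Consider a partial assignment whose domain has size at least $N/g$ and covers a fraction $p_i$ of the $i^{\text{th}}$ interval. Then $\sum_ip_i\ge2B$, so the fraction of $\Omega$ compatible with it is $\prod_i(1-p_i/2)\le e^{-B}$. There are at most $3^N\le2^{2N}$ partial assignments. Lemma~\ref{lem:list} gives the bound $6\cdot2^Be^{-B}+2N\le8N$.
\end{proof}

We also recall the standard bound for covering codes.

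\begin{lemma}\label{lem:cover}
If a Hamming ball of radius $r$ contains a fraction $p$ of $\{0,1\}^b$, then $\{0,1\}^b$ can be covered by $\lceil b/p\rceil$ such balls.
\end{lemma}

\begin{proof}
With independent uniform centers, the expected number of uncovered words is at most $2^b(1-p)^{b/p}<1$.
\end{proof}

\section{Upper bounds}\label{s:upper}

We use weighted majority voting over copies of a standard learner, as in \cite{auer, cesa, gt}. The usual analysis follows a single copy that has received only correct information. However, a copy that ignores a truthful answer still has only correct information, so there are many such copies, and we count all of them. The fractional covers of Alon et al.\ \cite{alon} rest on a related idea.

\begin{thm}\label{thm:upper}
For all $\beta,\gamma\in(0,1)$, we have
\[\optas(2,M,\eta)\le\frac{M\ln(1/\gamma)+\eta\ln(1/\beta)}{-\ln\left(1-\frac12(1-\beta)(1-\gamma)\right)}.\]
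\end{thm}

\begin{proof}
Let $A$ learn $F$ with at most $M$ mistakes in the standard model, and put $\alpha=\gamma(1-\beta)$. Begin with one copy of $A$ of weight $1$, and always guess the winner of a weighted vote. After a YES, every copy forgets the round. After a NO on the input $x$, each copy that voted for the guess is replaced by two. The first records $x$ with the opposite label, and its weight is multiplied by $\alpha$. The second forgets the round, and its weight is multiplied by $\beta$. The remaining copies forget the round and keep their weights. Since $\alpha+\beta<1$, the total weight after $m$ mistakes is at most
\[\left(\frac{1+\alpha+\beta}2\right)^m=\left(1-\tfrac12(1-\beta)(1-\gamma)\right)^m.\]

Call a copy \emph{sound} if all of its recorded labels agree with the secret function. A copy records only inputs on which it erred, so a sound copy has at most $M$ records. Give a sound copy with weight $w$ and $j$ records the value $w\gamma^{-j}$, and let $\Phi$ be the sum of these values. Initially $\Phi=1$. After a truthful NO, both offspring of a sound copy are sound, and $\Phi$ is unchanged because $\alpha/\gamma+\beta=1$. After a false NO, the second offspring is sound, so $\Phi$ is multiplied by at least $\beta$. Thus $\Phi\ge\beta^\eta$ at all times, and the total weight is at least $\gamma^M\Phi\ge\gamma^M\beta^\eta$. Comparing the two bounds on the total weight proves the theorem.
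\end{proof}

\begin{cor}\label{cor:constant}
For all $M$ and $\eta$, we have $\optas(2,M,\eta)\le4.1732(M+\eta)$.
\end{cor}

\begin{proof}
Take $\beta=\gamma=1/5$, and note that $\ln5/\ln(25/17)<4.1732$.
\end{proof}

\begin{cor}\label{cor:second}
For $1\le\eta\le M/16$, we have
\[\optas(2,M,\eta)\le2M+\sqrt{2M\eta\ln(M/\eta)}+O\bigl(\sqrt{M\eta}\bigr).\]
\end{cor}

\begin{proof}
Take $\beta=\sqrt{\eta/M}$, $x=\beta\sqrt{\ln(1/\beta)}$ and $\gamma=e^{-2x}$. Then $x^2\le\beta\le1/4$ and $\eta\ln(1/\beta)=Mx^2$. Also,
\[1-\tfrac12(1-\beta)(1-\gamma)=e^{-x}(\cosh x)(1+\beta\tanh x)\le e^{-x+x^2/2+\beta x}.\]
Theorem~\ref{thm:upper} now gives the bound
\[\frac{M(2+x)}{1-x/2-\beta}=2M+2Mx+O(M\beta),\]
and $2Mx=\sqrt{2M\eta\ln(M/\eta)}$.
\end{proof}

\section{A sharp lower bound for few lies}\label{s:few}

In this section, we show that both main terms of Corollary~\ref{cor:second} are optimal.

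\begin{thm}\label{thm:main}
If $\eta/\ln M\to\infty$ and $M/\eta\to\infty$, then
\[\optas(2,M,\eta)=2M+(1+o(1))\sqrt{2M\eta\ln(M/\eta)}.\]
\end{thm}

We will define a cell game of length $m$ in which the learner makes noticeably fewer than $m/2$ mistakes. Informally, the transcript has three parts. In the first part, the learner guesses majority bits, which it obtains from a signature. We lie at a few of the positions where these guesses would be wrong, and the choice of these positions encodes a sequence of codewords. The codewords approximate the second part, and following them saves mistakes. The adversary can conceal the lies by leaving other positions unasked, but it gives up one mistake for each of them. It can afford only about $\sqrt{m\eta}$ such positions, up to a logarithmic factor, so each lie still conveys about $\frac12\log_2(m/\eta)$ bits. The third part fills out the transcript to length $m$ at a negligible cost. We now give the details.\\

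\noindent{\bf Parameters.} Fix an integer $g\ge300$. Asymptotic notation refers to $m/\eta\to\infty$ and $\eta/\ln m\to\infty$ with $g$ fixed, and we assume throughout that both ratios are sufficiently large. Set
\[K=g^2,\quad B=\left\lfloor\frac{\eta}{K+6g}\right\rfloor,\quad s=\left\lfloor\sqrt{\frac m{(g+1)B}}\right\rfloor,\quad b=gs^2,\quad\lambda=\log_2(512m).\]
Let $D$ be the least positive multiple of $gs$ with $D^2\ge(1-4/g)Kb\ln b$. Then $B=\Theta(\eta)$, $b=\Theta(m/\eta)$ and $D=\Theta(s\sqrt{\ln s})$, so
\begin{equation}\label{eq:orders}
s=o(D),\qquad D=o(s^2),\qquad\lambda=o(B),\qquad\eta+m/s=o(BD).
\end{equation}
Moreover $KB\sim\frac g{g+6}\eta$, $Bb\sim\frac g{g+1}m$ and $\ln b\sim\ln(m/\eta)$, which gives
\begin{equation}\label{eq:gain}
BD\ge(1-12/g)\sqrt{m\eta\ln(m/\eta)}.
\end{equation}

The \emph{score} of one word against another of the same length is the number of agreements minus the number of disagreements. By Stirling's formula, a uniformly random word of length $b$ has score at least $D$ against a fixed word with probability at least
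\[b^{-1}e^{-(1+o(1))D^2/(2b)}=b^{-1-(1/2-2/g)K-o(1)}.\]
Apply Lemma~\ref{lem:cover} and add the complements of the centers. Since $K/g\ge300$, we obtain a code $C\subseteq\{0,1\}^b$, closed under complementation, such that every word of length $b$ has score at least $D$ against some codeword and
\begin{equation}\label{eq:code}
|C|\le b^{(1/2-1/g)K}.
\end{equation}

\noindent{\bf Dividing the transcript.} The cells have length $s$, except that the last one may be shorter. Fix a transcript $\sigma$. The \emph{imbalance} of an interval is the absolute difference between the numbers of ones and zeros of $\sigma$ in it.

A \emph{level} with threshold $D'$ consists of $B$ consecutive \emph{blocks}, or fewer if the transcript ends. Each block is formed by adding cells until its imbalance is at least $D'$ or the transcript ends. A block is \emph{decided} if its imbalance is at least $D'$. We divide $\sigma$ from left to right as follows.
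\begin{enumerate}
\item Level $0$ has threshold $D$. In this level only, a block also ends when its length reaches $s^2$. Let $n$ be the number of undecided blocks in level $0$.
\item Next come $n$ \emph{code blocks}. Each is formed by adding cells until $\sigma$, restricted to the block, has score at least $D$ against the prefix of the same length of some codeword. The first such codeword in a fixed order is the \emph{symbol} of the block. By the choice of $C$, a code block has length at most $b$.
\item The rest of the transcript, if any, is divided into levels $1,2,\dots$, where level $j$ has threshold $8^{j-1}D$.
\end{enumerate}
The first two parts always fit, since $B(s^2+b)\le m$. Whether a block ends at a given cell boundary depends only on the earlier bits of $\sigma$. So the learner in the cell game always knows which block contains the newest open cell.

Since $s\le D$, every initial segment of a block in a level with threshold $D'$ has imbalance at most $2D'$. Likewise, before the last cell of a code block is added, every codeword has score strictly between $-D$ and $D$, because $C$ is closed under complementation. Hence every codeword has score at least $-2D$ on the whole code block. Finally, every level that occurs satisfies $BD'\le8m$. This is clear for levels $0$ and $1$, and any later level follows a level with $B$ blocks of length at least $D'/8$.

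The \emph{word} of a level is the word $w\in\{0,1\}^B$ in which $w_i$ is the majority bit of $\sigma$ on block $i$. We set $w_i=0$ if there is a tie or the block does not exist. A position $t$ in block $i$ is a \emph{minority position} if $\sigma_t\ne w_i$.\\

\noindent{\bf Placing the lies.} We obtain $y(\sigma)$ from $\sigma$ in two steps.

First we encode the symbols. Let $R=\lfloor s^2/(3K)\rfloor$. An undecided block of level $0$ has at least $(s^2-D)/2\ge KR$ minority positions. Split the first $KR$ of them, in order, into $K$ \emph{groups} of size $R$. There are $Kn$ groups in all, and we identify each with $[R]$. A \emph{box} is a set $S_1\times\dots\times S_{Kn}\subseteq[R]^{Kn}$, and its \emph{density} is its size divided by $R^{Kn}$. There are at most $2^{KRn}\le2^m$ boxes. For each $n\in[B]$, Lemma~\ref{lem:list} lets us fix a map $\varphi_n:C^n\to[R]^{Kn}$ such that
\begin{equation}\label{eq:box}
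|\varphi_n^{-1}(S)|\le m+6\le2^\lambda\quad\text{for every box $S$ of density at most }|C|^{-n}.
\end{equation}
Applied to the sequence of symbols, $\varphi_n$ selects one position from each group. We call these positions \emph{marked}, and we flip their bits. If $n=0$, nothing is marked.

Then we encode the words of some levels. For a level with threshold $D'$, let $N=8BD'$, which is a multiple of both $2gB$ and $s$. Fix signatures on $[N]$ as in Lemma~\ref{lem:sign}, and count positions from the start of the level. To \emph{sign} the level, write the signature of its word over the current bits, omitting any part that falls beyond the end of the level. We sign level $0$ and the last two of the levels $1,2,\dots$, or all of these if there are fewer than two.

In total, at most $KB+3\cdot2gB\le\eta$ positions are marked or belong to a signature. At all other positions, $y_t=\sigma_t$.\\

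\noindent{\bf The learner.} If a question $t$ is not in the newest open cell, the learner guesses $\sigma_t$ and ignores the answer. This causes at most $\eta$ mistakes. We set these questions aside until the end of the proof.

In each level, the learner guesses $0$ until it has made $N/g$ mistakes among the first $N$ positions of the level. If this happens, we say that it \emph{wakes}. It then lists the words whose signatures are compatible with these $N/g$ values of $y$. For the rest of the current block and for each later block $i$ of the level, it guesses $w_i$ by the halving rule and gives that bit as its answer throughout the block. We call a block \emph{wrong} if this guess differs from $w_i$. Blocks that end before the learner wakes are not wrong. The list has size at most $8N\le512m$. In a signed level it contains the true word, so at most $\lambda$ blocks are wrong.

A minority position $t$ is \emph{confirmed} if it does not belong to a signature and the learner has been told that $y_t=\sigma_t$. Marked positions are never confirmed. Once level $0$ is over, the learner knows its word, its signature and its groups. It forms the box $S$ whose factors are the sets of unconfirmed positions in the groups. The true sequence of symbols lies in $\varphi_n^{-1}(S)$. In each code block, the learner guesses the symbol by applying the halving rule to this list, and answers according to the guessed codeword.\\

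Define the \emph{excess} of an interval to be twice the number of mistakes at its positions, minus its length. We bound the excess of each part of the transcript.

\begin{lemma}\label{lem:level}
Consider a level with threshold $D'$, length $T$, excess $E$, and $u$ decided blocks.
\begin{enumerate}
\item[(a)] If the level is not signed, then $E\le3BD'$.
\item[(b)] If it is signed and the learner does not wake, then $E\le-\min(T,5BD')+17BD'/g$.
\item[(c)] If it is signed and the learner wakes, then $E\le-uD'-2h+17BD'/g$, where $h$ is the number of unconfirmed minority positions in its blocks that are not wrong.
\end{enumerate}
In particular, every signed level has $E\le-uD'+17BD'/g$.
\end{lemma}

\begin{proof}
Since $N$ is a multiple of $s$, a learner that wakes has made exactly $N/g$ mistakes in the level up to that point. These contribute $16BD'/g$ to the excess. Also, $2\eta+3\lambda D'\le BD'/g$ by \eqref{eq:orders}.

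In case (a), we have $y=\sigma$ on the level. A constant guess is incorrect on at most $|I|/2+D'$ positions of a block $I$. Hence $E\le16BD'/g+2BD'\le3BD'$.

In case (b), the learner always guesses $0$ and makes fewer than $N/g$ mistakes among the first $N$ positions. If $T\le N$, then $E\le16BD'/g-T$. Otherwise, the last $T-N$ positions consist of a final segment of one block and at most $B-1$ further blocks. Their imbalance is at most $4D'+2(B-1)D'\le3BD'$. Therefore
\[E\le16BD'/g-N+3BD'+2\eta\le-5BD'+17BD'/g.\]

In case (c), let $e_i=1-w_i$ if block $i$ is wrong, and let $e_i=w_i$ otherwise. Let $d_i$ be the number of positions $t$ in block $i$ with $\sigma_t\ne e_i$. Consider a mistake made after waking, at a position $t$ of block $i$ that is neither marked nor in the signature. Then $\sigma_t=y_t\ne e_i$, and if the block is not wrong, $t$ is a confirmed minority position. So there are at most $\eta+\sum_id_i-h$ mistakes after waking. The quantity $2d_i$ minus the length of block $i$ is at most $2D'$ for a wrong block. For any other block it is at most $0$, and at most $-D'$ if the block is decided. As at most $\lambda$ blocks are wrong,
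\[E\le16BD'/g+2\eta-uD'+3\lambda D'-2h,\]
which proves (c). The last assertion follows because $uD'\le\min(T,5BD')$.
\end{proof}

\begin{lemma}\label{lem:gain}
Level $0$ and the code blocks have total excess at most $-BD+20BD/g$.
\end{lemma}

\begin{proof}
On the code blocks we have $y=\sigma$. So each code block has excess at most $2D$, and at most $-D$ if its symbol is guessed correctly. We apply Lemma~\ref{lem:level} to level $0$, where $u=B-n$.

If the learner does not wake, we use $T\ge uD+ns^2\ge uD+3nD$ in (b). If it wakes and $h\ge2BD$, we use (c). In both cases level $0$ has excess at most $-uD-3nD+17BD/g$, and adding $2nD$ gives at most $-BD+17BD/g$. If $n<B/g$, then the total excess is at most
\[-uD+17BD/g+2nD=-BD+3nD+17BD/g\le-BD+20BD/g.\]

In the remaining case, the learner wakes, $h<2BD$, and $n\ge B/g$. Let $G$ be the number of groups in blocks that are not wrong. Since $\lambda=o(B)$,
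\[G\ge K(n-\lambda)\ge(1-1/g)Kn\ge\frac{KB}{2g}.\]
These groups contain at most $h$ unconfirmed positions in total. By the inequality of arithmetic and geometric means, the density of $S$ is at most $(h/(GR))^G$. Now $R=\Theta(b)$, so
\[\frac h{GR}\le\frac{4gD}{KR}=b^{-1/2+o(1)}.\]
By \eqref{eq:code}, the density of $S$ is therefore at most
\[b^{-(1/2-o(1))(1-1/g)Kn}\le b^{-(1/2-1/g)Kn}\le|C|^{-n}.\]
It follows from \eqref{eq:box} that at most $\lambda$ symbols are guessed incorrectly. The code blocks then have excess at most $-nD+3\lambda D$, and the total is at most $-BD+18BD/g$.
\end{proof}

\begin{lemma}\label{lem:tail}
The levels $1,2,\dots$ have total excess at most $17BD/g$.
\end{lemma}

\begin{proof}
If there is at most one such level, this follows from Lemma~\ref{lem:level}. Otherwise, let $D'$ be the threshold of the second-to-last level. That level is signed and has $B$ decided blocks. The last level is signed and has threshold $8D'$. The earlier ones have thresholds $D'/8,D'/64,\dots$, whose sum is at most $D'/7$. By Lemma~\ref{lem:level}, the total excess is at most
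\[\left(\frac37-1+\frac{17}g+\frac{8\cdot17}g\right)BD',\]
which is negative for $g\ge300$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Corollary~\ref{cor:second}. For the lower bound, fix $g\ge300$ and let
\[m=\left\lfloor2M+(1-50/g)\sqrt{2M\eta\ln(M/\eta)}\right\rfloor.\]
Then $m=(2+o(1))M$, so the construction applies. By Lemmas~\ref{lem:gain} and~\ref{lem:tail}, and counting the questions that were set aside, the learner makes at most $\frac12(m-BD+37BD/g)+\eta$ mistakes in the cell game. There are $\lceil m/s\rceil$ cells. By Lemma~\ref{lem:cell}, \eqref{eq:orders} and \eqref{eq:gain}, there is a family $F$ with $\optag(F,\eta)\ge m$ and
\[2\,\optstd(F)\le m-(1-38/g)BD\le m-(1-50/g)\sqrt{m\eta\ln(m/\eta)}\le2M.\]
The last inequality uses $m\ge2M$. Extending the functions of $F$ in all possible ways to $M-\optstd(F)$ new inputs makes the standard mistake bound exactly $M$ and does not decrease $\optag(F,\eta)$. Hence $\optas(2,M,\eta)\ge m$. Since $g$ can be arbitrarily large, the theorem follows.
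\end{proof}

\section{A lower bound on the linear constant}\label{s:linear}

When $\eta$ is proportional to $M$, a simpler form of the construction limits how far Corollary~\ref{cor:constant} can be improved. This time we lie at up to a third of the possible minority positions, and we also use lies to turn the second part of the transcript into a codeword.

\begin{thm}\label{thm:linear}
There are binary families $F$ and arbitrarily large integers $\eta$ for which
\[\optag(F,\eta)\ge2.887(\optstd(F)+\eta).\]
\end{thm}

\begin{proof}
Let $g\to\infty$, and set $B=g^2$, $n=3g^4$, $N=2n$ and $L=\lfloor2.1n\rfloor$. Let $H$ denote the binary entropy function. By Lemma~\ref{lem:cover}, there is a code $C\subseteq\{0,1\}^L$ with covering radius at most $L/5$ and size at most $2^{(1-H(1/5)+o(1))L}$. Since
\[2.1(1-H(1/5))<0.584<\log_2(3/2)=H(1/3)-1/3,\]
we have $|C|\le2^{-n/3}\binom n{n/3}$ for large $g$. Apply Lemma~\ref{lem:list} with $\Omega$ the set of subsets of $[n]$ of size $n/3$. A set $J\subseteq[n]$ contains at most $2^{|J|}$ members of $\Omega$, so we obtain a map $\varphi:C\to\Omega$ such that
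\begin{equation}\label{eq:subsets}
|\{z\in C:\varphi(z)\subseteq J\}|\le6\cdot2^{|J|-n/3}+n\qquad\text{for all }J\subseteq[n].
\end{equation}

Let $m=N+L$. Divide the first $N$ positions into $B$ equal cells, and let the last $L$ positions form one more cell. Given $\sigma$, let $w_i$ be its majority bit on cell $i$ for $i\le B$, with ties resolved to $0$. Among the first $N$ positions there are at most $n$ minority positions, which we number from left to right. Let $z\in C$ be a codeword nearest to the last $L$ bits of $\sigma$. To form $y(\sigma)$, replace these $L$ bits by $z$. Next, for each $j\in\varphi(z)$, flip the $j^{\text{th}}$ minority position if it exists. Finally, write the signature of $w$ from Lemma~\ref{lem:sign} on $[N]$. This changes at most
\[\eta=\lfloor L/5\rfloor+n/3+2g^3\]
positions.

Until the last cell is opened, the learner acts as follows. For a question in a cell $i$ other than the newest one, it knows $w_i$ and guesses this bit. For questions in the newest cell, it guesses $0$ until it has made $N/g$ mistakes on such questions. It then lists the words whose signatures are compatible with these values of $y$. From that point on, it uses the halving rule to guess the majority bit of the newest cell, and answers with that bit. This guess is wrong for at most $\log_2(8N)$ cells. Apart from at most
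\[N/g+(N/B)\log_2(8N)+2g^3=o(n)\]
mistakes, each mistake is thus at a position $t$ outside the signature with $y_t\ne w_i$, where $i$ is the cell of $t$. Such a position is a minority position that was not flipped.

When the last cell is opened, the learner is told the first $N$ bits of $\sigma$. It deletes from $[n]$ the indices of all minority positions outside the signature that it has seen to be unflipped. Let $J$ be the remaining set. So far the learner has made at most $n-|J|+o(n)$ mistakes, and it knows that $\varphi(z)\subseteq J$. In particular, $|J|\ge n/3$. The whole word $y$ is determined by $z$ and the first $N$ bits of $\sigma$. By \eqref{eq:subsets}, the halving rule applied to the candidates for $y$ makes at most $|J|-n/3+\log_2(n+6)$ further mistakes. We may assume that the last cell is eventually opened, so the total is always at most $2n/3+o(n)$.

Lemma~\ref{lem:cell} now gives a family $F$ with $\optag(F,\eta)\ge(4.1-o(1))n$ and $\optstd(F)+\eta\le(1.42+o(1))n$. Since $4.1/1.42>2.887$, the proof is complete.
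\end{proof}

\section{Discussion}\label{s:discuss}

For binary labels, we found the first two terms of $\optas(2,M,\eta)$ when $\eta$ grows faster than $\ln M$ and more slowly than $M$. The first condition comes from the halving rule, which can be wrong on order $\ln M$ blocks out of order $\eta$. Our construction does not determine the second term when $\eta=O(\ln M)$. How slowly can $\eta$ grow while the formula in Theorem~\ref{thm:main} remains true?

We did not determine the best constant $c$ in the bound $\optas(2,M,\eta)\le c(M+\eta)$. Corollary~\ref{cor:constant} and Theorem~\ref{thm:linear} give $2.887\le c\le4.1732$. More generally, it would be interesting to find the limit of $\optas(2,M,\lfloor\rho M\rfloor)/M$ for each fixed $\rho>0$, and to answer the same questions for $k\ge3$ labels with YES or NO feedback.

Our examples also bear on the closure bounds in \cite{auer, gt}. The adversary in Lemma~\ref{lem:cell} never repeats an input. Its answers are therefore truthful for the exclusive or of a function in $F$ and a function with at most $\eta$ ones, and the latter functions form a family with standard mistake bound at most $\eta$. So a composition of two binary families can have a mistake bound more than $2.88$ times the sum of their mistake bounds. We do not know whether the upper bound in Theorem~\ref{thm:upper} extends to the exclusive or of two arbitrary families with mistake bounds $M$ and $\eta$.

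\end{document}
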